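\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\PY}{\mathcal{P}(Y)}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\demc}{\mathsf{dEMC}}
\newcommand{\lCE}{\underline{\mathsf{dCE}}}
\newcommand{\uCE}{\overline{\mathsf{dCE}}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\rk}{\mathrm{rank}}
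\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Smooth Calibration Yields Omniprediction\\ Exactly for Littlestone Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a binary outcome, a predictor with small smooth calibration error becomes safe for every downstream decision maker once a little noise is added to it \cite{HWY25,GSTT26}. We determine how far this principle extends. Our forecasts are distributions over an arbitrarily large outcome space. Two forecasts are close if they nearly agree on every event in a family $\mH$, and decision makers bet on these events.
\begin{itemize}
\item Smooth calibration yields omniprediction, at a rate independent of the number of outcomes, \emph{if and only if $\mH$ has finite Littlestone dimension}. When the dimension is infinite, it does not help to know the loss or to see a bounded number of labeled samples. In particular, the principle is false for forecasts of a single real number under the Kolmogorov distance.
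\item For dimension $d$ and smooth calibration error $\eps\le 1/d$, the worst-case regret of a known decision maker who chooses one event to bet on is $\tilde\Theta(\sqrt{d\eps})$. One noise operator serves all decision makers with regret $\tilde O_d(\eps^{1/3})$, and no larger exponent holds for all $d$.
\item The upper and lower distances to calibration are polynomially related for Littlestone classes and for real-valued outcomes. They can be $1-\eps$ and $\eps$ for a family of VC dimension at most $14$.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A predictor is calibrated if, conditioned on its forecast, the outcome is distributed as forecast. A decision maker can take such forecasts at face value, since no post-processing of them lowers her expected loss \cite{FV98}. Real predictors are only approximately calibrated, and the smooth calibration error \cite{KF08} is a standard robust way of quantifying this.

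A small smooth calibration error does not by itself protect the decision maker. A tiny perturbation of a calibrated forecast can hide the outcome in its low-order digits, and can push the best response the wrong way. For binary outcomes, Hartline, Wu and Yang \cite{HWY25} and Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} showed that random noise removes this defect. For every bounded proper loss, the noisy predictor competes with all of its own post-processings and with all nearby calibrated predictors. It is an \emph{omnipredictor} \cite{GKRSW22} for these benchmarks.

Most forecasts concern many events at once. A weather service gives the chance that rainfall exceeds each possible level. A language model gives the chance that the next token lies in each short list. The natural distance between two such forecasts is their largest disagreement on an event that users care about. This leads to the question of this paper:
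\begin{center}
\emph{For which families of events can a smoothly calibrated predictor be made trustworthy?}
\end{center}
The problem involves one fixed distribution and no sequential adversary, so one might expect the VC dimension to decide it. We show that it is decided by the Littlestone dimension, the parameter that governs online learning.

\subsection{Preliminaries}

Let $Y$ be a finite set of outcomes and $\mH\subseteq\zo^Y$ a nonempty family of events. We treat an infinite $Y$ through the \emph{finite restrictions} of $\mH$ to finite subsets of $Y$, and ask for bounds that hold for all of them. A \emph{forecast} is an element of the set $\PY$ of distributions on $Y$, and $e_y$ is the point mass at $y$. We write $p(h)=\E_{y\sim p}h(y)$ and
\[ \|p-q\|=\max_{h\in\mH}|p(h)-q(h)|. \]
This is the Kolmogorov distance when $\mH$ consists of thresholds, and the total variation distance $\TV$ when $\mH$ contains all events. The notation $\lesssim$ hides absolute constants. All randomized maps have finite range and use fresh randomness.

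\begin{definition}[PLDs and Calibration Measures]
Following \cite{GSTT26}, a \emph{prediction-label distribution (PLD)} is a distribution $\mu$ of a pair $(p,y)\in\PY\times Y$, which we take to be finitely supported. It is \emph{calibrated}, written $\mu\in\Cal$, if $\E[e_y\mid p]=p$. Let $W$ be the earth mover's distance between PLDs for the cost $\|p-p'\|+\|e_y-e_{y'}\|$. For $(p,y)\sim\mu$ we define:
\begin{itemize}
\item $\ECE(\mu)=\E\|\E[e_y\mid p]-p\|$ and $\demc(\mu)=\inf_{\nu\in\Cal}W(\mu,\nu)$.
\item The \emph{lower distance} $\lCE(\mu)=\inf\E\|p-q\|$, over triples $(p,q,y)$ with $(q,y)$ calibrated. The \emph{upper distance} $\uCE(\mu)$ is the same infimum with $q$ a randomized function of $p$ alone.\footnote{The upper distance of \cite{BGHN23} uses deterministic functions. We allow randomness, as we do for every post-processing in this paper.}
\item The \emph{smooth calibration error} $\smCE(\mu)=\sup_\psi\E\psi(p,y)$, over tests $\psi:\PY\times Y\to\R$ that are $1$-Lipschitz in the forecast and satisfy $\E_{y\sim q}\psi(q,y)\le0$ for every $q$.
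\end{itemize}
\end{definition}

We check in Section~\ref{sec:dual} that $\smCE=\demc=\lCE$. For a binary outcome, $\smCE$ therefore agrees with the usual definition up to a factor of two \cite{BGHN23,GSTT26}. For every $\mH$, it is at most the usual multiclass smooth calibration error (Remark~\ref{rem:multi}).

\begin{definition}[Losses]
The class $\mL$ consists of all losses on a finite action set $A$ of the form
\[ \ell(a,y)=c_a+\sum_{h\in\mH}b_{a,h}\,h(y),\qquad |c_a|\le1,\quad \sum_h|b_{a,h}|\le1. \]
A loss is \emph{simple} if each action has at most one nonzero $b_{a,h}$. We write $\ell(a,p)=\E_{y\sim p}\ell(a,y)$ and $\ell^*(p)=\min_a\ell(a,p)$, and let $\BR(p)$ be a fixed minimizing action. Both $\ell(a,\cdot)$ and $\ell^*$ are $1$-Lipschitz.
\end{definition}

Choosing a prediction set or a classifier, at a cost that depends on the choice, is a simple loss. For a binary outcome, every bounded loss is simple after rescaling.

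We consider two ways of smoothing. A \emph{noise operator} is a randomized map $M:\PY\to\PY$, to whose output the decision maker best responds. A \emph{response rule} for $\ell$ is a randomized map $M:\PY\to A$. To treat both at once, we set $\BR(a)=a$ for actions $a$.

\begin{definition}[Regret]
The regret $\Reg_\ell(M;\mu)$ is the amount by which $\E_\mu\ell(\BR(M(p)),y)$ exceeds the smaller of
\[ \min_\kappa\E_\mu\ell(\kappa(M(p)),y)\qquad\text{and}\qquad \inf_{\nu\in\Cal}\Bigl(\E_{(q,y)\sim\nu}\ell^*(q)+W(\mu,\nu)\Bigr), \]
where $\kappa$ ranges over all maps from outputs of $M$ to actions.
\end{definition}

These are the two benchmarks of \cite{GSTT26}: post-processings of the smoothed predictor, and nearby calibrated predictors.

The \emph{Littlestone dimension} $\Ldim(F)$ of $F\subseteq\zo^X$ is the largest depth of a complete binary decision tree over $X$ in which every leaf is reached by a member of $F$. We set $\Ldim(\emptyset)=-1$. For nonempty $F$, it equals the optimal online mistake bound \cite{Lit88} and lies between the VC dimension and $\log_2|F|$. Also, for every $x$, one of the two classes $\{f\in F:f(x)=b\}$ has strictly smaller dimension. Throughout, $d\ge1$ is an upper bound on $\Ldim(\mH)$, and $d^*\ge1$ is an upper bound on the Littlestone dimension of the dual class $\{h\mapsto h(y)\}_{y\in Y}$.

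\subsection{Prior Work}

\subsubsection{Omniprediction From Smooth Calibration}

Our starting point is the following result, stated in our notation. It builds on \cite{FV98,BN24,HWY25}.

\begin{theorem}[\cite{GSTT26}]\label{thm:gstt}
Let $Y=\zo$, and let $M$ add uniform noise from $[-\sigma,\sigma]$ and clip to $[0,1]$. For all $\ell\in\mL$, all $\kappa$, and all PLDs $\mu,\nu$ with the same label marginal,
\[ \E_\mu\ell(\BR(M(p)),y)-\E_\nu\ell(\kappa(M(q)),y)\lesssim\sigma+\frac1\sigma\bigl(\smCE(\mu)+W(\mu,\nu)\bigr). \]
\end{theorem}

The standard multiclass smoothing methods depend on the size of the problem. Mixing the forecast with a random point of the simplex, as in \cite{ROK26}, has a cost that grows with the number of outcomes. A softmax response, which is the exponential mechanism \cite{MT07}, has a cost that grows with the number of actions.

\subsubsection{Distance to Calibration}

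For binary outcomes, B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} proved that $\uCE\lesssim\sqrt{\lCE}$. So a smoothly calibrated predictor is always close to a calibrated post-processing of itself. The identity $\lCE=\demc$ for binary outcomes is from \cite{GSTT26}. Multiclass smooth calibration and the cost of testing it are studied in \cite{GHR24}.

\subsubsection{Privacy and the Littlestone Dimension}

In \cite{HWY25}, differential privacy is used as a \emph{sufficient} condition on the noise. Private learnability is equivalent to finite Littlestone dimension \cite{ALMM19,BLM20}. Its sample complexity was reduced to a polynomial in $d$ in \cite{GGKM21,Lyu25}, and recently to $O(d\log d)$ by Moran and Yan \cite{MY26}, who use an exponential mechanism over ranked, data-dependent candidates.

We draw on this literature in several places. Our selection lemma (Lemma~\ref{lem:select}) uses the irreducibility idea of \cite{GGKM21} and has the same dependence on $d$ as \cite{MY26}. We regard it as a variant of their results, and prove it because we need it for arbitrary scores. Our noise operator follows the synthetic data template of \cite{HR10,BoLM20}. Our lower bounds adapt the Ramsey argument of \cite{ALMM19} and the reconstruction attack of \cite{DN03}.

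\subsection{Our Results}

\begin{itemize}
\item We characterize the families of events for which smooth calibration can be converted into calibration or into omniprediction. They are the families of finite Littlestone dimension.
\item We find the optimal exponents in these conversions: $1/2$ for a known simple loss, and $1/3$ for noise that serves all losses.
\item We show that two different things can go wrong beyond Littlestone classes. For real-valued outcomes, a nearby calibrated post-processing exists but cannot be learned. For another family of bounded VC dimension, none need exist.
\end{itemize}

The link between these results and privacy is that stability of the smoothing, used so far as a proof device, is \emph{forced} by low regret. All our results are information-theoretic, and we make no claims about running time.

\section{Technical Overview}

\subsection{When Smooth Calibration Yields Omniprediction}

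\begin{theorem}[Main Theorem]\label{thm:main}
For a family $\mH$ of events on any set, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Ldim(\mH)<\infty$.
\item \emph{Noise gives calibration.} For every $\alpha>0$ there is $\eps>0$ such that each finite restriction has a noise operator $M$ with the following property. If $\smCE(\mu)\le\eps$, then $\E\|M(p)-p\|\le\alpha$ and the pair $(M(p),y)$ has $\ECE$ at most $\alpha$.
\item \emph{Noise gives omniprediction.} For every $\alpha>0$ there is $\eps>0$ such that each finite restriction has a noise operator $M$ with $\Reg_\ell(M;\mu)\le\alpha$ for all $\ell\in\mL$ whenever $\smCE(\mu)\le\eps$.
\item \emph{Data gives low regret for each loss.} For every $\alpha>0$ there are $\eps>0$ and $n$ with the following property. For each finite restriction and each $\ell\in\mL$, some algorithm turns $n$ samples from $\mu$ into a response rule $M$ with $\E\Reg_\ell(M;\mu)\le\alpha$ whenever $\smCE(\mu)\le\eps$.
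\end{enumerate}
\end{theorem}

Condition (d) looks much weaker than (c), since the smoothing may depend on the loss and on labeled data. The next theorem shows that it nevertheless implies (a).

\begin{theorem}\label{thm:imposs}
Suppose $\Ldim(\mH)=\infty$. For all $\eps>0$ and $n$, there are a finite restriction and a loss $\ell\in\mL$ with the following property. Every algorithm that turns $n$ samples into a response rule $M$ has $\E\Reg_\ell(M;\mu)\ge1/600$ for some $\mu$ with $\smCE(\mu)\le\eps$.
\end{theorem}

For thresholds on the real line, the hard task is to choose an interval of a prescribed length that contains the outcome. The number of outcomes in our construction is a Ramsey number, of tower size in $1/\eps$.

To see why stability is forced, suppose that two nearby forecasts $p,p'$ lead to very different distributions over actions. Consider the predictor that announces $p$ or $p'$ according to one bit of an outcome drawn from $p$. It is close to calibrated. Yet the action now reveals that bit, and a post-processing can exploit this. So a rule with low regret must be continuous from $\|\cdot\|$ to total variation. It must also pick nearly optimal actions. On a long chain of thresholds, these two demands are incompatible.

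\subsection{Optimal Rates}

We say that $M$ has the \emph{$(\sigma,L)$ guarantee} for $\ell$ if, for all PLDs $\mu,\nu$ and all $\kappa$,
\begin{align*}
\E_\mu\ell(\BR(M(p)),y)-\E_\nu\ell(\kappa(M(q)),y)&\lesssim\sigma+L\bigl(\smCE(\mu)+W(\mu,\nu)\bigr),\\
\Reg_\ell(M;\mu)&\lesssim\sigma+L\cdot\smCE(\mu).
\end{align*}
The first line has the form of Theorem~\ref{thm:gstt}. From now on, $\sigma,\eps\in(0,1/2]$.

\begin{theorem}\label{thm:known}
Every simple loss has a response rule with the $(\sigma,L)$ guarantee for $L\lesssim d\log(d/\sigma)/\sigma$. With $\sigma$ tuned to $\eps$, its regret is $O(\sqrt{d\eps\log(1/\eps)})$ whenever $\smCE(\mu)\le\eps$.
\end{theorem}

\begin{theorem}\label{thm:noise}
There is one noise operator $M$ with the $(\sigma,L)$ guarantee for all $\ell\in\mL$, where
\[ L\lesssim d\sqrt{d^*}\,\sigma^{-2}\log^{3/2}(dd^*/\sigma). \]
Moreover, $\E\|M(p)-p\|\lesssim\sigma$ for every $p$, and under every $\mu$ the pair $(M(p),y)$ has $\ECE\lesssim\sigma+L\cdot\smCE(\mu)$. With $\sigma$ tuned to $\eps$, the regret is $O\bigl((d\sqrt{d^*}\eps)^{1/3}\sqrt{\log(1/\eps)}\bigr)$ whenever $\smCE(\mu)\le\eps$.
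\end{theorem}

For example, lists of at most $j$ labels have $d=j$ and $d^*=1+\log_2j$, however large the vocabulary is. The first rate is tight up to the logarithm, and the exponent in the second cannot be improved.

\begin{theorem}\label{thm:tight}
\begin{enumerate}[(i)]
\item If $\mH$ has VC dimension $v\ge4$, then there is a simple loss for which every response rule has regret $\Omega(\min\{1,\sqrt{v\eps}\})$ on some $\mu$ with $\smCE(\mu)\le\eps$. For the family of all subsets of $d$ points, $v=d$.
\item For every integer $t\ge1$ and every $\eps$, there is a family with $d=d^*=t+2$ on which every noise operator has regret $\Omega\bigl(2^{-t/2}\eps^{(t+1)/(3t+1)}\bigr)$ for some simple loss and some $\mu$ with $\smCE(\mu)\le\eps$.
\end{enumerate}
\end{theorem}

So not knowing the loss, which is free in the binary case, changes the exponent in general.

\subsection{Upper Distance to Calibration}

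Theorem~\ref{thm:imposs} leaves open whether a predictor can be repaired when its PLD is known exactly. The upper distance measures this.

\begin{theorem}\label{thm:upper}
\begin{enumerate}[(i)]
\item If $\lCE(\mu)\le\eps$, then $\uCE(\mu)\lesssim(d\eps\log(1/\eps))^{1/3}$.
\item If the events of $\mH$ are nested and $\lCE(\mu)\le\eps$, then $\uCE(\mu)\lesssim(\eps\log(1/\eps))^{1/3}$.
\item For every $\eps$, there are a family of VC dimension at most $14$ and a PLD $\mu$ with $\lCE(\mu)\le\eps$ and $\uCE(\mu)\ge1-\eps$.
\end{enumerate}
\end{theorem}

A calibrated post-processing close to $p$ has low regret for every loss (Section~\ref{sec:mainproof}). By part (ii) and Theorem~\ref{thm:imposs}, an almost calibrated forecast of a real number has such a post-processing, but no bounded number of samples can find one. Part (iii) shows that the relation of \cite{BGHN23} between the two distances has no analogue for general VC classes.

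\section{Omniprediction for Littlestone Classes}

We use three standard facts.

\begin{fact}[\cite{HW87}]\label{fact:net}
For a set system of VC dimension at most $d$, a distribution on its domain, and $\eta\le1/2$, some set of $O(d\log(1/\eta)/\eta)$ points meets every member of measure greater than $\eta$.
\end{fact}

\begin{fact}[\cite{RST15a,RST15b}]\label{fact:online}
Let $Z$ be finite, let $F\subseteq\zo^Z$ have $0\le\Ldim(F)\le d$, and let $n\ge2$.
\begin{enumerate}[(i)]
\item Some deterministic strategy picks a distribution $r_t$ on $F$ from $z_1,\dots,z_{t-1}$ so that, on every sequence, $\max_f\sum_{t\le n}f(z_t)-\sum_{t\le n}\E_{f\sim r_t}f(z_t)\lesssim\sqrt{dn\log n}$.
\item For every adapted random sequence, $\E\max_f\bigl|\sum_{t\le n}(f(z_t)-\E[f(z_t)\mid\text{past}])\bigr|\lesssim\sqrt{dn\log n}$.
\end{enumerate}
\end{fact}

\begin{fact}[Shelah, Hodges; see \cite{ALMM19,BoLM20}]\label{fact:thr}
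If $\Ldim(\mH)=\infty$, then for every $k$ there are events $h_0,\dots,h_k$ and outcomes $y_1,\dots,y_k$ with $h_i(y_j)=\ind{j\le i}$. If $\Ldim(\mH)\le d$, then the dual class has Littlestone dimension at most $2^{2^{O(d)}}$.
\end{fact}

The following lemma reduces omniprediction to accuracy and stability, as in \cite{HWY25}.

\begin{lemma}\label{lem:transfer}
Let $L\ge1$. Suppose that for all forecasts $p,q$,
\[ \E\ell(\BR(M(q)),q)-\ell^*(q)\lesssim\sigma\qquad\text{and}\qquad\TV(M(p),M(q))\lesssim\sigma+L\|p-q\|. \]
Then $M$ has the $(\sigma,L)$ guarantee for $\ell$.
\end{lemma}

\begin{proof}
Let $F_\kappa(p,y)=\E\ell(\kappa(M(p)),y)$. We have $|\ell|\le2$ and $|\ell(a,y)-\ell(a,y')|\le\|e_y-e_{y'}\|$. Hence, for any two PLDs,
\begin{equation}\label{eq:move}
\bigl|\E_\mu F_\kappa-\E_\nu F_\kappa\bigr|\lesssim\sigma+L\cdot W(\mu,\nu).
\end{equation}
By Lemma~\ref{lem:dual}, there is $\nu^*\in\Cal$ with $W(\mu,\nu^*)$ arbitrarily close to $\smCE(\mu)$. Under $\nu^*$, the outcome has law $q$ given $q$ and $M(q)$. Therefore
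\[ \E_{\nu^*}F_{\BR}-O(\sigma)\le\E_{\nu^*}\ell^*(q)\le\E_{\nu^*}F_\kappa. \]
Use \eqref{eq:move} to replace $\nu^*$ by $\mu$ on the left and by $\nu$ on the right. This gives the first line of the guarantee, and the case $\nu=\mu$ handles the first benchmark in $\Reg$. For the second benchmark, use instead $\E_{\nu^*}\ell^*\le\E_\nu\ell^*+W(\mu,\nu)+W(\mu,\nu^*)$.
\end{proof}

\subsection{Stable Selection}

The next lemma behaves like the exponential mechanism, with $d\log(d/\eta)$ in place of $\log|G|$.

\begin{lemma}\label{lem:select}
Let $X$ be finite, let $G\subseteq\zo^X$ be nonempty with $\Ldim(G)\le d$, and let $\lambda>0$ and $\eta\in(0,1/2]$. To each score function $s:G\to\R$ one can assign a distribution $R_s$ on $G$ so that:
\begin{enumerate}[(i)]
\item If $\|s-s'\|_\infty\le\Delta\le1/\lambda$, then $R_s(\mE)\le e^{2\lambda\Delta}R_{s'}(\mE)+\eta$ for all $\mE\subseteq G$.
\item A sample $g\sim R_s$ can be coupled with a random $g'\in G$ so that $\Pr[g(x)\ne g'(x)]\le\eta$ for every $x$, and $\E s(g')\ge\max s-O(d\log(d/\eta)/\lambda)$.
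\end{enumerate}
\end{lemma}

The plan is to weight all functions on $X$, and to sample from a small set that carries nearly all the weight of any competing small set. Let $K\ge d$ be the bound of Fact~\ref{fact:net} for $\eta/2$, and set
\[ k=2(d+2)(K+1),\qquad\gamma=\eta/24,\qquad B=2k/\gamma. \]
Then $\log B\lesssim\log(d/\eta)$. Let $\omega(r)=B^r$ for $r\ge0$, and $\omega(-1)=0$.

A \emph{cylinder of size $j$} is a subset of $\zo^X$ obtained by fixing $j$ coordinates. A set $U\subseteq\zo^X$ is \emph{sparse} if every $f\in\zo^X$ lies in a cylinder of size at most $k$ that is disjoint from $U\setminus\{f\}$. Singletons are sparse.

For $F\subseteq G$, a cylinder $C$ of size $j$ is \emph{short} if $j+\Ldim(F\cap C)\le K$. Define
\[ \rk_F(f)=\min\{\Ldim(F\cap C):C\ni f\text{ is short for }F\}\in\{-1,\dots,d\}. \]
The whole cube is short, so the minimum exists. The rank is monotone in $F$.

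\begin{lemma}\label{lem:count}
Let $U$ be sparse, let $C$ be short for $F$, and let $r=\Ldim(F\cap C)$. Then
\[ \sum_{g\in U\cap C}\omega(\rk_F(g))\le2\omega(r). \]
If $C$ attains the minimum defining $\rk_F(f)$, then the terms with $g\ne f$ sum to at most $\gamma\,\omega(r)$.
\end{lemma}

\begin{proof}
We use induction on $r$. Every $g\in C$ has rank at most $r$, which settles the case $r=-1$.

Let $r\ge0$. For a coordinate $x$ not fixed by $C$, let $C_{x,b}=\{g\in C:g(x)=b\}$. At most one of the two classes $F\cap C_{x,b}$ has dimension $r$. So there is $f_0\in C$ with $\Ldim(F\cap C_{x,1-f_0(x)})\le r-1$ for all such $x$, and all these cylinders are short. By sparsity at $f_0$, at most $k$ of them cover $U\cap C\setminus\{f_0\}$. By induction, the terms with $g\ne f_0$ sum to at most $2kB^{r-1}=\gamma B^r$. The term of $f_0$ is at most $B^r$.

Now suppose that $C$ attains $\rk_F(f)$. Then $\Ldim(F\cap C_{x,f(x)})=r$ for all $x$, since otherwise $C_{x,f(x)}$ would be short and give a smaller rank. So we may take $f_0=f$.
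\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Weights.} Let $G_t=\{g\in G:s(g)\ge t\}$, and for $f\in\zo^X$ define
\[ w_s(f)=\int_{-\infty}^{\infty}\omega(\rk_{G_t}(f))\,\lambda e^{\lambda t}\,dt. \]
The weight of a set is the sum of the weights of its members. By monotonicity of the rank, $\|s-s'\|_\infty\le\Delta$ implies $w_s\le e^{\lambda\Delta}w_{s'}$.

Fix $f$. The map $t\mapsto\rk_{G_t}(f)$ takes at most $d+2$ values. For each value, take the largest class $G_t$ giving that value, and a cylinder attaining the rank for that class. Each such cylinder has size at most $K+1$, so their intersection $N(f)$ has size at most $k/2$. Apply the second claim of Lemma~\ref{lem:count} to these largest classes. By monotonicity, its conclusion persists for smaller classes in which $f$ has the same rank. Integrating over $t$ gives
\begin{equation}\label{eq:nbhd}
w_s\bigl(U\cap N(f)\setminus\{f\}\bigr)\le\gamma\,w_s(f)\qquad\text{for every sparse }U.
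\end{equation}
In particular, $w_s(g)\le\gamma w_s(f)$ for each $g\in N(f)\setminus\{f\}$.

\emph{A sparse cover.} Scan the functions of positive weight in order of decreasing weight. Put $f$ into $V_s$ unless it lies in $N(f')$ for some $f'$ already in $V_s$. Let $Z_s=w_s(V_s)$. The sets $N(f)$ with $f\in V_s$ cover all functions of positive weight, so \eqref{eq:nbhd} gives
\begin{equation}\label{eq:cover}
w_s(U\setminus V_s)\le\gamma Z_s\qquad\text{for every sparse }U.
\end{equation}

We claim that $V_s$ is itself sparse. If $w_s(f)=0$, then $N(f)$ is disjoint from $V_s$. Otherwise, $f\in N(f')$ for some $f'\in V_s$ with $w_s(f')\ge w_s(f)$. The cylinder $N(f)\cap N(f')$ contains $f$ and has size at most $k$. Any other $g$ in it satisfies $w_s(g)<w_s(f')$ and $g\in N(f')$, so it was not put into $V_s$. This proves the claim.

\emph{Stability.} Let $P_s$ be the distribution on $V_s$ proportional to $w_s$. Applying \eqref{eq:cover} for $s'$ with $U=V_s$, we get for any set $\mE$
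\[ Z_sP_s(\mE)\le e^{\lambda\Delta}w_{s'}(\mE\cap V_s)\le e^{\lambda\Delta}Z_{s'}\bigl(P_{s'}(\mE)+\gamma\bigr). \]
Exchanging $s$ and $s'$ and taking $\mE=\zo^X$ gives $Z_{s'}\le e^{\lambda\Delta}(1+\gamma)Z_s$. Hence
\begin{equation}\label{eq:dp}
P_s(\mE)\le e^{2\lambda\Delta}\bigl(P_{s'}(\mE)+3\gamma\bigr)\le e^{2\lambda\Delta}P_{s'}(\mE)+\eta.
\end{equation}

\emph{Returning to $G$.} Suppose $\rk_F(f)\ge0$. Then on any $K$ points $f$ agrees with some member of $F$, since a cylinder of size at most $K$ that misses $F$ is short. Apply Fact~\ref{fact:net} to the sets $\{x:g(x)\ne f(x)\}$ for $g\in F$. It follows that for every distribution on $X$, some $g\in F$ differs from $f$ with probability at most $\eta/2$. By the minimax theorem, there is a distribution $Q_{F,f}$ on $F$ with $\Pr_g[g(x)\ne f(x)]\le\eta/2$ for every $x$.

Define $R_s$ by drawing $f\sim P_s$ and then $g\sim Q_{G,f}$. The second step does not depend on $s$, so \eqref{eq:dp} gives (i).

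\emph{Accuracy.} For $f\in V_s$, let $t(f)$ be the largest $t$ with $\rk_{G_t}(f)\ge0$, and draw $g'\sim Q_{G_{t(f)},f}$. Then $\Pr[g(x)\ne g'(x)]\le\eta$ and $s(g')\ge t(f)$. Also, $w_s(f)\le B^de^{\lambda t(f)}$.

The set $V_s$ contains a function of largest weight, so $Z_s\ge e^{\lambda\max s}$. Lemma~\ref{lem:count} with $F=G$ and $C=\zo^X$ gives $|V_s|\le2B^d$. The entropy of $P_s$ is at most $\log|V_s|$, and hence
\[ d\log B+\lambda\E t(f)\ge\E\log w_s(f)\ge\log Z_s-\log|V_s|\ge\lambda\max s-\log(2B^d). \]
This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

Write $\ell(a,y)=c_a+b_ah_a(y)$, and split $[-1,1]^2$ into $J=O(\sigma^{-2})$ cells of side at most $\sigma$. Encode each action $a$ as a function on $X=Y\sqcup[J]$, equal to $h_a$ on $Y$ and to the indicator of the cell of $(b_a,c_a)$ on $[J]$. The class $G$ of codes has dimension at most $d+1$, because a learner needs only one mistake on $[J]$. If two codes agree on $\{y\}\cup[J]$, then the losses of the two actions at $y$ differ by at most $2\sigma$.

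Pick one action $a(g)$ for each code $g$, and let $s_p(g)=-\ell(a(g),p)$. Then $\|s_p-s_q\|_\infty\le\|p-q\|$ and $\max s_p\ge-\ell^*(p)-2\sigma$. Apply Lemma~\ref{lem:select} with $\eta=\sigma/(J+1)$ and $\lambda=d\log(d/\sigma)/\sigma$. Let $M(p)=a(g)$ for $g\sim R_{s_p}$.

By (ii) and a union bound over $\{y\}\cup[J]$,
\[ \E\ell(a(g),p)\le\E\ell(a(g'),p)+2\sigma+4(J+1)\eta\le\ell^*(p)+O(\sigma). \]
By (i), $\TV(M(p),M(q))\le2\lambda\|p-q\|+\eta$ when $\|p-q\|\le1/\lambda$, and this bound is trivial otherwise. Lemma~\ref{lem:transfer} gives the guarantee. For the last claim, take $\sigma=\min\{1/2,\sqrt{d\eps\log(1/\eps)}\}$ and recall that the regret never exceeds $4$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Let $G$ consist of the events of $\mH$ and their complements. Then $\Ldim(G)\le2d+1$, its dual has dimension at most $d^*$, and $\|p-r\|=\max_{g\in G}(p(g)-r(g))$. Apply Fact~\ref{fact:online}(i) to the dual class. For some $T\lesssim d^*\sigma^{-2}\log(d^*/\sigma)$, there is a deterministic strategy choosing $r_t\in\PY$ from $g_1,\dots,g_{t-1}\in G$ such that
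\begin{equation}\label{eq:noregret}
\sum_{t\le T}\bigl(p(g_t)-r_t(g_t)\bigr)\le\sigma T\qquad\text{for all }p\in\PY.
\end{equation}
Apply Lemma~\ref{lem:select} with $\eta=\sigma^2/T$ and $\lambda=d\log(d/\eta)/\sigma$. On input $p$, run the strategy for $T$ rounds, drawing $g_t\sim R_{s_t}$ for the scores $s_t(g)=p(g)-r_t(g)$. Output $M(p)=\frac1T\sum_tr_t$.

\paragraph{Accuracy.} By (ii), $\E[s_t(g_t)\mid g_1,\dots,g_{t-1}]\ge\|p-r_t\|-2\eta-O(\sigma)$. Summing over $t$ and using \eqref{eq:noregret} gives $\E\|M(p)-p\|\lesssim\sigma$. For every $\ell\in\mL$ we have $\ell(\BR(r),p)\le\ell^*(p)+2\|r-p\|$, so the first condition of Lemma~\ref{lem:transfer} holds.

\paragraph{Stability.} Let $\Delta=\|p-q\|\le1/\lambda$ and $x=2\lambda\Delta$. Given the same history, the scores on inputs $p$ and $q$ differ by at most $\Delta$. Let $P$ and $Q$ be the two laws of $g_t$, and let $\tilde P=\min\{P,e^xQ\}$. At a point where $P\ge Q$,
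\[ (\sqrt P-\sqrt Q)^2\le2(P-\tilde P)+2(e^{x/2}-1)^2Q. \]
By (i), $\sum(P-\tilde P)\le\eta$. The points where $Q>P$ are symmetric. Hence the affinity $\sum\sqrt{PQ}$ is at least $1-O(\eta+x^2)$.

By induction on $t$, the laws of the two transcripts have affinity at least $1-O(T(\eta+x^2))$. Since $\TV^2\le2(1-\text{affinity})$, we obtain
\[ \TV(M(p),M(q))\lesssim\sigma+\sqrt T\lambda\|p-q\|. \]
This is trivial when $\|p-q\|>1/\lambda$. Lemma~\ref{lem:transfer} now gives the guarantee with $L=\sqrt T\lambda$.

\paragraph{Calibration.} For a suitable choice of $g_r\in G$ for each output $r$, the $\ECE$ of $(M(p),y)$ equals $\E[g_r(y)-r(g_r)]$ with $r=M(p)$. Take a triple $(p,q,y)$ that nearly attains $\lCE(\mu)=\smCE(\mu)$. Replacing $M(p)$ by $M(q)$ changes this expectation by $O(\sigma+L\E\|p-q\|)$. Afterwards it equals $\E[q(g_r)-r(g_r)]\le\E\|q-M(q)\|\lesssim\sigma$.

For the last claim, take $\sigma=\min\{1/2,(d\sqrt{d^*}\eps)^{1/3}\sqrt{\log(1/\eps)}\}$. \qed

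\section{Necessity of Finite Littlestone Dimension}

Our hard losses are \emph{classification problems}. Such a problem has a finite set $X$ split into blocks $X_1,\dots,X_N$, and identifies $X\times\zo$ with a set of outcomes, to which we restrict $\mH$. Its action set $A\subseteq\zo^X$ contains both constant functions, and each action is nonconstant on at most one block. We write $\err(a,(x,b))=\ind{a(x)\ne b}$.

A distribution $q$ on $X_j\times\zo$ is \emph{clean} if $b$ is uniform under $q$ and some action has $\err(a,q)=0$. An action that is constant on $X_j$ then has error $1/2$. For a randomized map $\rho$ from clean distributions to actions, let $e_\rho(q)=\E\err(\rho(q),q)$.

\begin{lemma}\label{lem:pairs}
Suppose $\Ldim(\mH)=\infty$. For all $\eps>0$ and $N$, there is a classification problem with $N$ blocks and $\err/2\in\mL$ that has the following property. Each block has a finitely supported distribution $\pi_j$ over pairs of clean distributions with $\|q-q'\|\le\eps$ such that, for every $\rho$,
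\begin{equation}\label{eq:pairs}
\E_{(q,q')\sim\pi_j}\bigl[\TV(\rho(q),\rho(q'))+2e_\rho(q)+2e_\rho(q')\bigr]\ge\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: the VC dimension is infinite.} Let each block be a copy of $[m]\times\zo$ with $m\ge1/\eps$, and identify $X\times\zo$ with a shattered set. Let $A$ contain all functions that are nonconstant on at most one block. Then $\err$ is a simple loss.

Fix a block. For $\theta\in\zo^m$, let $q_\theta$ pick a uniform point $(i,c)$ and label it $\theta_i\oplus c$. Draw $\theta$ and $(i,c)$ uniformly, and flip $\theta_i$ to get $\theta'$. Then $\|q_\theta-q_{\theta'}\|\le1/m$. Every action errs at $(i,c)$ under exactly one of $\theta$ and $\theta'$. Using this event to bound the total variation distance and averaging, we get
\begin{equation}\label{eq:cube}
\E\bigl[\TV(\rho(q_\theta),\rho(q_{\theta'}))+e_\rho(q_\theta)+e_\rho(q_{\theta'})\bigr]\ge1.
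\end{equation}

\emph{Case 2: the VC dimension is $v<\infty$.} Take $m$ large in terms of $v$ and $\eps$, and $k$ large in terms of $m$. Let $X=[Nk]$, split into $N$ consecutive blocks. The actions are the functions $x\mapsto\ind{x\le i}$ for $0\le i\le Nk$, and we identify each with its index $i$. Take a threshold structure of length $2Nk$ from Fact~\ref{fact:thr}, and set $(x,0)=y_x$ and $(x,1)=y_{Nk+x}$. Then $\err(i,\cdot)=1-h_{Nk+i}+h_i$, so $\err/2\in\mL$.

Fix a block and a map $\rho$. For a subset $S=\{x_1<\dots<x_{2m}\}$ of the block, let $q_S$ be uniform on $S$, with label $1$ on the lower half and $0$ on the upper half. This distribution is clean. Actions outside $[x_1,x_{2m})$ have error $1/2$, so
\[ \Pr\bigl[\rho(q_S)\notin[x_1,x_{2m})\bigr]\le2e_\rho(q_S). \]

Color each subset $U=\{u_1<\dots<u_{2m+1}\}$ of the block by the vector with entries $\Pr[\rho(q_{U\setminus\{u_i\}})<u_i]$, rounded down to multiples of $1/(8m)$. The number of colors depends only on $m$. By Ramsey's theorem, there is a monochromatic set $z_0<z_1<\dots<z_{8m}$. For odd $i$, call $[z_{i-1},z_{i+1})$ the \emph{cell} of $z_i$. These $4m$ cells are disjoint.

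Let $S$ consist of $2m$ of the odd-indexed points. The gap between the cells of two consecutive points of $S$ is an interval $[u,u')$ with even-indexed endpoints. The sets $S\cup\{u\}$ and $S\cup\{u'\}$ have the same color, and $u,u'$ occupy the same position in them. So $\rho(q_S)$ falls in this gap with probability at most $1/(8m)$. There are fewer than $2m$ gaps. Hence $\rho(q_S)$ lies in a cell of $S$ with probability at least $3/4-2e_\rho(q_S)$. For disjoint sets $S,S'$ of this kind, it follows that
\begin{equation}\label{eq:ramsey}
\TV(\rho(q_S),\rho(q_{S'}))+2e_\rho(q_S)+2e_\rho(q_{S'})\ge\tfrac12.
\end{equation}

Now group the $4m$ odd-indexed points into consecutive pairs, and split each pair at random between $S$ and $S'$. The label of a point does not depend on the split. For each $h\in\mH$, the difference $q_S(h)-q_{S'}(h)$ is a sum of $2m$ independent symmetric terms of size at most $1/(2m)$. By Sauer's lemma, $\mH$ has at most $(4m+1)^v$ traces on the outcomes involved. By Hoeffding's inequality, some split has $\|q_S-q_{S'}\|\le O(\sqrt{v\log m/m})\le\eps$.

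So every $\rho$ satisfies \eqref{eq:ramsey} for one of the finitely many pairs $(q_S,q_{S'})$ at distance at most $\eps$. The left side of \eqref{eq:ramsey} is convex and continuous in $\rho$. The minimax theorem gives one distribution $\pi_j$ that works for all $\rho$.
\end{proof}

We dilute these distributions, so that learning the bit $b$ is worth more than acting optimally. Fix a point $o_j$ in each block. For $q$ on block $j$ and $\delta\in(0,1]$, let
\[ \bar q=(1-\delta)\cdot\tfrac12\bigl(e_{(o_j,0)}+e_{(o_j,1)}\bigr)+\delta q,\qquad\text{so that}\qquad\err(a,\bar q)=\tfrac{1-\delta}2+\delta\cdot\err(a,q). \]

\subsection{Proof of Theorem~\ref{thm:imposs}}

We may assume $\eps\le1/1600$. Let $N=1600(n+1)$, so that $\xi=\eps+n/N\le1/800$. Apply Lemma~\ref{lem:pairs}, and set $\ell=\err/2$ and $\delta=1/4$.

\paragraph{The hard PLD.} Independently for each block, draw $(q_j,q'_j)\sim\pi_j$ and a uniform bit $\beta_j$. To sample from $\mu$, pick a uniform $j$ and an outcome $(x,b)\sim\bar q_j$. Announce $\bar q_j$ if $b=\beta_j$, and $\bar q'_j$ otherwise. Always announcing $\bar q_j$ gives a calibrated PLD $\nu$ whose optimal error is $3/8$. We have $\smCE(\mu)\le W(\mu,\nu)\le\eps$.

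Let $M$ be the learned rule and $\rho(q)=M(\bar q)$. Put $D_j=\TV(\rho(q_j),\rho(q'_j))$ and $E_j=e_\rho(q_j)+e_\rho(q'_j)$. Let $\bar D$ and $\bar E$ be their averages over $j$, the random $\mu$, and the run of the algorithm. Let $\Lambda$ be the average error of $M$ under $\mu$, and $\alpha$ its average regret. It suffices to show that $\alpha\ge1/600$.

\paragraph{Most blocks are unseen.} The samples fall in at most $n$ blocks. Condition on the samples, the parameters of those blocks, and the coins of the algorithm. Then $M$ is fixed, and the parameters of each other block retain their original distribution. So \eqref{eq:pairs} gives
\begin{equation}\label{eq:DE}
\bar D+2\bar E\ge\tfrac12-\xi.
\end{equation}
In an unseen block, averaging over $\beta_j$ makes the forecast independent of the outcome. Since $\err(a,\cdot)$ is $2$-Lipschitz, the average error there is
\[ \tfrac12\E\err(\rho(q_j),\bar q_j)+\tfrac12\E\err(\rho(q'_j),\bar q_j)\ge\tfrac38+\tfrac18E_j-\eps. \]
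Hence $\Lambda\ge\frac38+\frac18\bar E-\xi$. The benchmark $\nu$ gives $\Lambda\le\frac38+2\alpha+2\eps$. Therefore $\bar E\le16\alpha+24\xi$.

\paragraph{The action reveals the label.} Let $A_j$ be the set of actions that are nonconstant on $X_j$. These sets are disjoint. Let $P_j^b$ be the law of the action given block $j$ and label $b$. Then $\TV(P_j^0,P_j^1)=D_j$ and $P_j^0(A\setminus A_j)+P_j^1(A\setminus A_j)\le2E_j$.

Let $\kappa$ send each $a\in A_j$ to the constant $b$ that maximizes $P_j^b(a)$, and send all other actions to the constant $0$. In block $j$, it is correct with probability at least
\[ \tfrac12\sum_{a\in A_j}\max_bP_j^b(a)\ge\tfrac12(1+D_j)-E_j. \]
By \eqref{eq:DE}, its average error is at most $\frac14+2\bar E+\xi$. Since $\Lambda\ge\frac38-\xi$, we obtain
\[ 2\alpha\ge\tfrac18-2\bar E-2\xi\ge\tfrac18-32\alpha-50\xi. \]
Thus $34\alpha\ge1/16$, and $\alpha>1/600$. \qed

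\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Theorem~\ref{thm:noise} and Fact~\ref{fact:thr} show that (a) implies (b), since restriction increases neither dimension.

Assume (b), and let $r=M(p)$. For every $\ell\in\mL$ and $\kappa$, the bound on $\ECE$ gives $|\E\ell(\kappa(r),y)-\E\ell(\kappa(r),r)|\le\alpha$. So $\BR$ is within $2\alpha$ of every $\kappa$. Its loss is also at most
\[ \E\ell^*(r)+\alpha\le\E\ell^*(p)+2\alpha\le\E_\nu\ell^*(q)+W(\mu,\nu)+2\alpha \]
for every $\nu$. This proves (c). To get (d) from (c), ignore the samples and output $\BR\circ M$. Finally, Theorem~\ref{thm:imposs} shows that (d) implies (a). \qed

\subsection{Tightness of the Rates}

The next lemma is a quantitative form of the fact that low regret forces stability.

\begin{lemma}\label{lem:leak}
Suppose that outcomes carry a bit $b$, and that $\ell$ has actions with losses $\ind{b\ne0}$ and $\ind{b\ne1}$. Suppose that $\Reg_\ell(M;\mu)\le\alpha$ whenever $\smCE(\mu)\le\eps$. If $b$ is uniform under $p$ and $p'$, and $\ell^*(p),\ell^*(p')\ge(1-\delta)/2$, then
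\[ \TV(M(p),M(p'))\le(2\alpha+\delta)\bigl(1+\|p-p'\|/\eps\bigr). \]
\end{lemma}

\begin{proof}
Since $\ell^*$ is concave, the hypotheses hold along the segment from $p$ to $p'$. By subdividing it, it suffices to prove the bound $2\alpha+\delta$ when $\|p-p'\|\le\eps$.

For $\beta\in\zo$, let $\mu_\beta$ draw the outcome from $p$, and announce $p$ if $b=\beta$ and $p'$ otherwise. Then $\smCE(\mu_\beta)\le\eps$. Averaged over $\beta$, the loss of $\BR\circ M$ is at least $\ell^*(p)\ge(1-\delta)/2$. For each $\beta$, guessing $b$ from the output of $M$ has loss $(1-\TV(M(p),M(p')))/2$. The first loss exceeds the second by at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In each part, let $\alpha>0$ bound the regret in question for all $\mu$ with $\smCE(\mu)\le\eps$.

(i) Use Case 1 of Lemma~\ref{lem:pairs} with one block, $m=\lfloor v/4\rfloor$ and $\ell=\err$. Assume $\alpha\le1/24$, and set $\delta=4\alpha$ and $\rho(q)=M(\bar q)$. The calibrated PLD with constant forecast $\bar q_\theta$ shows that $\delta e_\rho(q_\theta)\le\alpha$, so $e_\rho(q_\theta)\le1/4$. By \eqref{eq:cube}, some pair has $\TV(M(\bar q_\theta),M(\bar q_{\theta'}))\ge1/2$, although $\|\bar q_\theta-\bar q_{\theta'}\|\le4\alpha/m$. Lemma~\ref{lem:leak} gives $1/2\le6\alpha(1+4\alpha/(m\eps))$. Hence $\alpha\ge\sqrt{m\eps/96}$.

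(ii) Let $P$ be a prime between $\eps^{-2/(3t+1)}$ and twice that number, and let $n=P^t$. The outcomes are triples $(x,c,b)\in\mathbb F_P^t\times\zo^2$. The events are $\{b=1\}$, and $\{f(x)=0,\ c=1\}$ for each affine function $f$. On the latter events, and in their dual, a learner can predict $1$ exactly when this follows by linearity from earlier positive examples. It makes at most $t+1$ mistakes. The event $\{b=1\}$ costs one more, so both dimensions are at most $t+2$.

Assume $\alpha\le1/(128\sqrt{nP})$. We first show that $M$ moves forecasts little. Fix $q$, and consider the simple loss with one action of loss $0$ and actions of loss $8\alpha\pm(h(y)-q(h))/2$ for each $h$. If $\|r-q\|>16\alpha$, then $\BR(r)$ has loss $8\alpha$ under $q$, whereas $\ell^*(q)=0$. Using the calibrated PLD with constant forecast $q$, we get $\Pr[\|M(q)-q\|>16\alpha]\le1/8$.

For $z\in\zo^n$, let $p_z$ draw $x$ and $b$ uniformly and set $c=z_x$. Given a forecast $r$, let $r_x$ be its probability of the point $x$ with $c=1$, and let $u_x=r_x-z_x/n$. For a uniform affine $f$, the events $f(x)=0$ are pairwise independent and have probability $1/P$. Therefore
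\[ \|r-p_z\|^2\ge\E_f\Bigl(\sum_{x:f(x)=0}u_x\Bigr)^2\ge\frac1{2P}\sum_xu_x^2. \]
Rounding $nr_x$ to the nearest bit recovers $z_x$ unless $|u_x|\ge1/(2n)$. So it fails on at most an $8nP\|r-p_z\|^2$ fraction of the points. This is at most $1/8$ when $\|r-p_z\|\le16\alpha$. For $r=M(p_z)$, the expected fraction of failures is thus at most $1/4$.

As in \eqref{eq:cube}, some $z,z'$ that differ in one coordinate have $\TV(M(p_z),M(p_{z'}))\ge1/2$, although $\|p_z-p_{z'}\|\le1/n$. Apply Lemma~\ref{lem:leak} to the problem of guessing $b$, with $\delta=0$. It gives $1/2\le2\alpha(1+1/(n\eps))$, so $\alpha\ge n\eps/8$. In all cases, then,
\[ \alpha\gtrsim\min\bigl\{P^t\eps,\ P^{-(t+1)/2}\bigr\}\gtrsim2^{-t/2}\eps^{(t+1)/(3t+1)}.\qedhere \]
\end{proof}

\section{Smooth Calibration Error Equals Lower Distance}\label{sec:dual}

The following lemma extends the binary results of \cite{BGHN23,GSTT26}. Its proof does not use the preceding sections.

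\begin{lemma}\label{lem:dual}
For every $\mH$ and $\mu$, we have $\smCE(\mu)=\demc(\mu)=\lCE(\mu)$.
\end{lemma}

\begin{proof}
A triple is a special coupling, so $\demc\le\lCE$. Conversely, couple $(p,y)\sim\mu$ with a calibrated pair $(q,y')$, and let $q'=\E[e_y\mid q]$. Then $(q',y)$ is calibrated and $\E\|q'-q\|\le\E\|e_y-e_{y'}\|$. Hence $\lCE\le\demc$.

For every test $\psi$ and every triple with $(q,y)$ calibrated, $\E\psi(p,y)\le\E\psi(q,y)+\E\|p-q\|\le\E\|p-q\|$. Hence $\smCE\le\lCE$.

For the reverse inequality, let $m$ range over distributions on the support of $\mu$. Let $q_m$ be the label marginal of $m$, and let $c(m)=\E_m\|p-q_m\|$. Each convex decomposition $\mu=\sum_i\theta_im_i$ gives a triple of cost $\sum_i\theta_ic(m_i)$. So the convex envelope of $c$ at $\mu$ is at least $\lCE(\mu)$. Since $c$ is continuous on a simplex, this envelope is the supremum of the linear functions below $c$. So there is $\phi$ with $\E_m\phi\le c(m)$ for all $m$, and with $\E_\mu\phi\ge\lCE(\mu)-\tau$ for any given $\tau>0$. Define
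\[ \psi(q,y)=\max_{p:\,\mu(p,y)>0}\bigl(\phi(p,y)-\|p-q\|\bigr) \]
for labels $y$ that occur under $\mu$, and $\psi(q,y)=-1$ for the others. Then $\psi$ is $1$-Lipschitz and $\E_\mu\psi\ge\E_\mu\phi$.

It remains to check that $\E_{y\sim q}\psi(q,y)\le0$. Suppose first that $q$ is supported on labels that occur. Let $m$ draw $y\sim q$ and pair it with the maximizing $p$. Then $\E_{y\sim q}\psi(q,y)=\E_m\phi-c(m)\le0$. If instead $q$ gives mass $\theta$ to the other labels, then conditioning them away moves $q$ by at most $\theta$. So $\E_{y\sim q}\psi(q,y)\le(1-\theta)\theta-\theta\le0$.
\end{proof}

\begin{remark}\label{rem:multi}
Up to normalization, the multiclass smooth calibration error \cite{GHR24} is $\sup_w\E\langle w(p),e_y-p\rangle$, over $w:\PY\to[-1,1]^Y$ whose coordinates are $1$-Lipschitz in $\TV$. Given a test $\psi$, the function $w(p)_y=\max\{\psi(p,y),-1\}$ is of this kind, because $\psi(p,y)\le\psi(e_y,y)+1\le1$. The conditioning argument above gives $\langle w(p),p\rangle\le0$. So $\smCE$ is at most the multiclass error.
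\end{remark}

\section{Upper Distance Beyond Binary Outcomes}

\subsection{Repair by a Random Walk}

We replace the noise by a random walk built from $\mu$. Controlling a stationary chain through a martingale is in the spirit of \cite{NPSS06}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i) and (ii)]
Take a triple $(p,q,y)$ with $(q,y)$ calibrated and $\E\|p-q\|\le2\eps$. Let $q_1$ have the law of $q$. For $i=1,\dots,n$, draw $(p_i,y_i)$ from the law of $(p,y)$ given $q=q_i$. Then draw $q_{i+1}$ from the law of $q$ given $p=p_i$.

Each $(p_i,q_i,y_i)$ has the law of $(p,q,y)$, and $y_i$ has law $q_i$ given $q_i$ and the earlier steps. Given $p_i$, the later steps are independent of $y_i$. All forecasts in the chain lie within distance
\[ D=\sum_{i\le n}\bigl(\|q_i-p_i\|+\|p_i-q_{i+1}\|\bigr) \]
of each other, and $\E D\le4n\eps$.

Let $I$ be uniform in $[n]$, and let $\hat y=\frac1n\sum_ie_{y_i}$. The pair $(p_I,y_I)$ has law $\mu$ and is independent of $I$. So $q_{n+1}$ is independent of $y_I$ given $p_I$. It follows that
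\[ r=\E[e_{y_I}\mid q_{n+1}]=\E[\hat y\mid q_{n+1}] \]
is a randomized function of $p_I$, and $(r,y_I)$ is calibrated. By convexity,
\[ \uCE(\mu)\le\E\|r-q_{n+1}\|+\E D\le\E\|\hat y-q_1\|+2\E D. \]

For (i), Fact~\ref{fact:online}(ii) gives $\E\|\hat y-q_1\|\lesssim\sqrt{d\log n/n}+n\eps$.

For (ii), group the events by the value of $\lfloor nq_1(h)\rfloor$, and keep the smallest and largest event in each group. This selects at most $2n+2$ events, depending only on $q_1$. Since the events are nested, $\|\hat y-q_1\|$ exceeds the maximum of $|\hat y(h)-q_1(h)|$ over the selected events by at most $1/n$. Azuma's inequality then gives the same bound as in (i), with $d=1$.

In both cases we may assume $d\eps\le1$. Take $n=1+\lceil(d\log(1/\eps))^{1/3}\eps^{-2/3}\rceil$.
\end{proof}

\subsection{A VC Class With No Repair}

The construction uses graphs of large girth, a familiar obstruction to averaging arguments in coarse geometry \cite{Wil11}.

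\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
Let $R\ge2/\eps$ be an integer. Take a finite $R$-regular graph of girth greater than $4R+1$ \cite{ES63}, with distance function $\mathrm{dist}$. The outcomes are the triples $(u,u',j)$, where $(u,u')$ is a directed edge and $j\in[R]$. For each vertex $z$ there is an event
\[ h_z=\{(u,u',j):\mathrm{dist}(z,u)<\mathrm{dist}(z,u')\le j\}. \]
In words, the edge points away from $z$ and lies within distance $j$ of it.

Let $p_u$ be uniform on the outcomes whose edge leaves $u$. The PLD $\mu$ draws a uniform outcome $(u,u',j)$ and announces $p_{u'}$.

\paragraph{The lower distance is small.} Announcing $p_u$ instead would be calibrated. Let $t=\mathrm{dist}(z,u)$. If $t\ge R$, then $p_u(h_z)=0$. If $t<R$, then all but at most one of the neighbors of $u$ are farther from $z$, and $j>t$ with probability $1-t/R$. In both cases,
\[ \max\{0,1-t/R\}-1/R\le p_u(h_z)\le\max\{0,1-t/R\}. \]
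So adjacent vertices have $\|p_u-p_{u'}\|\le2/R$, and $\lCE(\mu)\le\eps$.

\paragraph{The upper distance is large.} The forecast determines $u'$, and given $u'$ the vertex $u$ is a uniform neighbor. If $\mathrm{dist}(z,u')\le R$, then at most one neighbor of $u'$ is closer to $z$. So every event has probability at most $1/R$ given the forecast. Any calibrated post-processing $r$ therefore has $r(h_z)\le1/R$ for all $z$. But $p_{u'}(h_{u'})=1$, so $\uCE(\mu)\ge1-1/R$.

\paragraph{The VC dimension is at most $14$.} Suppose that the outcomes $(u_i,u'_i,j_i)$ for $i\in[n]$ are shattered. Some event $h_{z_0}$ contains them all, so all their endpoints are within distance $R$ of $z_0$. The ball of radius $2R$ about $z_0$ induces a tree. It contains every path of length at most $R$ that starts at an endpoint. So it contains every $z$ with a nonempty trace, and we may compute traces using distances in this tree.

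Let $\Gamma$ be the smallest subtree containing the endpoints, and mark the endpoints and the branching vertices of $\Gamma$. There are fewer than $4n$ marked vertices, and deleting them leaves fewer than $4n$ paths. Call each marked vertex and each of these paths a \emph{piece}.

For a vertex $z$, consider the nearest vertex of $\Gamma$. Let $s$ be its distance from $z$, and $t$ its position along its piece. The piece determines, for each $i$, which of $u_i$ and $u'_i$ is closer to $z$. Also, $\mathrm{dist}(z,u'_i)$ equals $s+t$ or $s-t$ plus a constant, where the sign and the constant depend only on $i$ and the piece. So the trace is determined by comparing each of $s+t$ and $s-t$ with at most $n$ constants. Each piece thus yields at most $(n+1)^2$ traces, and
\[ 2^n\le1+8n(n+1)^2. \]
This fails for $n=15$.
\end{proof}

\end{document}
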